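# Inversion Bias in Shampoo: On Wide Layers with Regular Cores, KL Gains Are Off by a Universal Scalar

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo variants fit a Kronecker product to a few gradients and invert it. In experiments, the Kullback–Leibler (KL) fit reproduces its large-sample gains best. The existing explanation assumes Gaussian gradients with Kronecker covariance and fits one factor at a time. We analyze the joint fit beyond this model.

Fix the number $N$ of gradients and the aspect ratio of an $m\times n$ layer so that $\gamma=(m^2+n^2)/(Nmn)<1$, and let the width grow. We assume i.i.d. centered gradients that are Gaussian or sums of small independent terms. We also assume that their covariance, whitened by its own KL fit, has eigenvalues between a positive constant and $o(n/\log^3 n)$. We prove that sampling multiplies the squared KL gains by asymptotically $1/(1-\gamma)$ along almost every eigendirection of the population fit, whatever the gradient distribution.

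No other trace-power divergence has this property. For exponents strictly between 0 and 2, which include the square-root and von Neumann divergences, the bias can vary across directions by a factor proportional to the condition number.

## 1 Introduction

Shampoo (Gupta et al., 2018) preconditions layers with millions of weights using a few dozen recent gradients. An unstructured second moment estimated from so little data cannot be inverted, but a Kronecker approximation can. Lin et al. (2026) showed that Shampoo variants differ in the Bregman divergence that defines this approximation. Liu et al. (2026) placed the Frobenius (F), von Neumann (VN), square-root (SQ) and KL divergences in one trace-power family. On GPT-2 gradients, they found that KL recovers its large-sample gains most closely from 40 samples.

Their finite-sample theory holds one factor at its true value and assumes Gaussian gradients with Kronecker covariance. In that model, a change of row and column coordinates reduces the KL problem to white noise. Network gradients admit no such reduction. We therefore ask:

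<p align="center"><i>When does a fit to a handful of non-Kronecker gradients have the right gains, and for which divergence?</i></p>

Inverting a noisy matrix inflates it, an effect known as *inversion bias* (Dereziński et al., 2021). A learning rate can absorb this bias only if it is the same in every direction. This leads to three sub-questions.

- **(Q1)** *What is the inversion bias of the joint KL fit?*
- **(Q2)** *Does another divergence behave in the same way?*
- **(Q3)** *Which mechanism determines the KL bias?*

Our contributions answer them for fixed $N$, fixed aspect ratio and growing width.

**(C1) A universal scalar bias.** Let $\gamma=(m^2+n^2)/(Nmn)<1$. For centered Gaussian or large-batch gradients with a regular core (Section 3), sampling multiplies almost all squared KL gains by $1/(1-\gamma)+o(1)$. The same constant gives the energy of a whitened held-out gradient (Theorem 1). Three gradients suffice for a square layer.

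**(C2) A separation from every other exponent.** We give one Gaussian example, with condition number $\kappa$, to which (C1) applies. For every exponent $0<q<2$, the bias on this example varies across directions by a factor $\Omega(\kappa)$. The remaining nonzero exponents also fail to satisfy (C1) (Theorem 2 and Table 1).

**(C3) A solvable reduction.** Under the assumptions of (C1), the coupled KL equations have the same limit as a system on an infinite chain of growing Gaussian matrices. We solve that system by triangular factorization (Section 5).

**Table 1.** Ratio of sample to population squared gains on the example of Theorem 2.

| Exponent | Behavior at large width | Removable by rescaling |
|---|---|---|
| $q<0$ | No sample minimizer | Not applicable |
| $q=0$ (KL) | $1/(1-\gamma)$ in almost every direction | Yes |
| $0<q<2$ (SQ, VN) | Varies by a factor $\Omega(\kappa)$ | No, for large $\kappa$ |
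| $q\ge2$ (F) | Has mean $\Omega(\kappa)$ | Not determined here |

## 2 Background

**Notation.** A gradient $G\in\mathbb R^{m\times n}$ has row-wise vectorization $g$ and second moment $C=\mathbb E[gg^\top]\succ0$. The empirical second moment of i.i.d. copies $G_1,\dots,G_N$ is $\widehat C$. We write $\operatorname{tr}$ for the trace divided by the dimension, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\operatorname{tr}|X|^p)^{1/p}$.

Throughout, $N$ and $x=m/n$ are fixed, $n\to\infty$, and
$$\gamma:=\frac{m^2+n^2}{Nmn}=\frac{x+1/x}{N}<1.$$
Limits of random variables are in probability, and "w.h.p." means with probability tending to one. For a sequence of random matrices, we use the seminorm
$$\|X\|_{\lim}:=\inf\{t:\ \|X\|\le t\text{ w.h.p.}\}.$$

**Trace-power fits.** The fit with exponent $q$ minimizes
$$\tfrac1q\operatorname{Tr}S^q-\tfrac1{q-1}\operatorname{Tr}(CS^{q-1})$$
over $S=L\otimes R\succ0$, with limiting objectives at $q=0,1$. The KL objective, $q=0$, is $\operatorname{Tr}(CS^{-1})+\log\det S$. SQ, VN and F have $q=\frac12,1,2$. Stationary points satisfy (Liu et al., 2026)
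$$L=\frac{\mathbb E[GR^{q-1}G^\top]}{\operatorname{Tr}R^q},\qquad R=\frac{\mathbb E[G^\top L^{q-1}G]}{\operatorname{Tr}L^q}.\tag{1}$$
Replacing $C$ by $\widehat C$ defines the sample fit $\widehat S=\widehat L\otimes\widehat R$.

**Gains.** Fix deterministic orthonormal eigenbases $(u_i)$ of $L$ and $(v_j)$ of $R$. The *amplification* along $u_i\otimes v_j$ is
$$a_{ij}:=\frac{\|\widehat S^{-1/2}(u_i\otimes v_j)\|^2}{\|S^{-1/2}(u_i\otimes v_j)\|^2}=(u_i^\top\widetilde L^{-1}u_i)(v_j^\top\widetilde R^{-1}v_j),\tag{2}$$
where $\widetilde L=L^{-1/2}\widehat LL^{-1/2}$ and $\widetilde R=R^{-1/2}\widehat RR^{-1/2}$. The recovery error of Liu et al. (2026), with the population fit as reference, is $\frac12\log_{10}a_{ij}$.

**The core.** The population KL fit $S$ exists and is unique, and $K=S^{-1/2}CS^{-1/2}$ is called the *core* of $C$ (Hoff et al., 2023). It has $\operatorname{tr}K=1$, and it equals $I$ exactly when $C$ is a Kronecker product.

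## 3 Inversion Bias of the KL Fit

We begin with Q1. Let $S=L\otimes R$ be the population KL fit. The gradient distribution may change with $n$, subject to two assumptions.

- **(A1) Regular core.** $\lambda_{\min}(K)\ge c_0$ for a constant $c_0>0$, and $\lambda_{\max}(K)=o(n/\log^3n)$.
- **(A2) Gaussian or large-batch noise.** Either $G$ is centered Gaussian, or $G=\sum_tX_t$ is a finite sum of independent centered matrices. In the second case, every $\|L^{-1/2}X_tR^{-1/2}\|$ is at most a deterministic $o(\sqrt n/\log^2n)$.

**Theorem 1 (Scalar Inversion Bias).** *Assume (A1), (A2) and $\gamma<1$. The sample KL objective has a minimizer w.h.p., and every choice of minimizers satisfies the following.*

*(i) For every $1\le p<\infty$,*
$$\frac1{mn}\sum_{i,j}\Big|a_{ij}-\frac1{1-\gamma}\Big|^p\longrightarrow0.$$

*(ii) The whitened held-out energy satisfies*
$$\frac1{mn}\operatorname{Tr}(\widehat S^{-1}C)\longrightarrow\frac1{1-\gamma}.$$

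*(iii) The empirical spectral distribution of $S^{-1/2}\widehat SS^{-1/2}$ converges weakly to a law that depends only on $N$ and $x$ and has compact support in $(0,\infty)$.*

The proof is in Appendix B.5.

**Interpretation.** An unstructured Gaussian fit in dimension $mn$ has asymptotic inversion bias $1/(1-mn/N)$. The KL fit obeys the same formula with $\gamma$ in place of $mn/N$, although its Kronecker model is wrong. The corrected fit $\widehat S/(1-\gamma)$ has vanishing median recovery error, and the correction needs no held-out data. The range of $\gamma$ cannot be extended: for $\gamma\ge1$, wide Gaussian layers no longer have an almost surely unique KL fit (Derksen & Makam, 2021).

**What the assumptions cover.** The condition numbers of $L$ and $R$ are unrestricted, and core eigenvalues may grow almost linearly in the width.

In particular, (A1) holds whenever $L_0\otimes R_0\preceq C\preceq\kappa L_0\otimes R_0$ for a constant $\kappa$. Indeed, (1) then places $L$ and $R$ within a factor $\kappa$ of multiples of $L_0$ and $R_0$. So $K$ has condition number at most $\kappa^3$ and mean eigenvalue one.

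Assumption (A2) covers averages of independent centered rank-one backpropagation gradients, whose input and output vectors may depend on each other. If one example has whitened norm $O(n)$, the natural scale, a batch size $\gg n\log^4n$ suffices.

**Scope and limitations.** Theorem 1 is asymptotic and has no rate. It concerns equal-weight fits rather than moving averages, and gains rather than training loss. It does not say that $\widehat S$ is close to a multiple of $S$.

For a square layer and $N=40$, the theorem gives a recovery error of $0.011$. Liu et al. (2026) measure about $0.06$ at width 128. Finite width, a mean gradient and larger core eigenvalues all lie outside our result and may contribute to this difference.

> **Takeaway.** Under (A1) and (A2), a short history changes almost all KL gains of a wide layer by one known factor.

## 4 Inversion Bias of the Other Divergences

One example settles Q2. Since $Nx>1$, we can fix $\alpha\in(0,\frac12]$ with $N(1-\alpha)x>1$. Let $\mathcal I$ be the first $\lfloor\alpha m\rfloor$ rows and $\mathcal J$ the first $\lfloor\alpha m/(2N)\rfloor$ columns. Give $G$ independent centered Gaussian entries, with variance $1/\kappa$ on $\mathcal I\times\mathcal J^c$ and variance one elsewhere.

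Then $C$ has condition number $\kappa$, so Theorem 1 applies for every fixed $\kappa\ge1$. All population fits are diagonal by (1), and we use the coordinate eigenbases.

**Theorem 2 (Other Exponents).** *Fix $q\ne0$. There is $c>0$, independent of $\kappa$, such that the following holds w.h.p. on this example. In (a) and (b), the population and sample fits may be any stationary points.*

*(a) If $0<q<2$, then $a_{ij}\ge c\kappa\,a_{i'j'}$ for all $i\in\mathcal I$, $i'\notin\mathcal I$ and all $j,j'$.*

*(b) If $q\ge2$, then $\frac1{mn}\sum_{i,j}a_{ij}\ge c\kappa$.*

*(c) If $q<0$, the sample objective is unbounded below.*

The proof is in Appendix B.6.

**Interpretation.** For $q>0$, the rows in $\mathcal I$ are estimated mainly from the few columns in $\mathcal J$. These columns leave at least half of the corresponding row space unobserved. In case (a), every rescaling of the fit leaves an absolute recovery error of at least $\frac14\log_{10}(c\kappa)$ on a constant fraction of directions.

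> **Takeaway.** KL is the only trace-power divergence that satisfies Theorem 1. For SQ and VN, sampling can distort the gains in a way that no learning rate repairs.

## 5 From Whitened Gradients to a Solvable Chain

We now answer Q3. First we remove the gradient distribution, then we solve the limiting equations, and finally we return to the exact fit.

### 5.1 What KL whitening removes

Let $Z_b=L^{-1/2}G_bR^{-1/2}$ for $b=0,\dots,N$, where $G_0$ is a held-out copy. At $q=0$, equation (1) says
$$\mathbb E[Z_bZ_b^\top]=nI,\qquad\mathbb E[Z_b^\top Z_b]=mI.\tag{3}$$
By equivariance, $\widetilde L\otimes\widetilde R$ is the sample KL fit of $Z_1,\dots,Z_N$. Set
$$H_b=\frac1{\sqrt n}\begin{pmatrix}0&Z_b\\Z_b^\top&0\end{pmatrix},\qquad\Pi=\begin{pmatrix}I_m&0\\0&0\end{pmatrix}.$$
The next result applies known universality theorems. It shows that polynomials in these matrices see the core only through (3).

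**Proposition 3 (Universality after Whitening).** *Assume (A1) and (A2). Each real polynomial $f$ in $\Pi,H_0,\dots,H_N$ has a value $\tau_L(f)$, depending only on $f$ and $x$, with these properties.*

*(a) $u^\top fu\to\tau_L(f)$ for every deterministic sequence of unit vectors in the range of $\Pi$.*

*(b) If $f=\Pi f\Pi$, then $\|f\|_{\lim}\le\sup_k\tau_L((f^\top f)^k)^{1/(2k)}<\infty$.*

*The same statements hold for $I-\Pi$, with values $\tau_R(f)$. Moreover:*

*(c) For any polynomial in $H_b\otimes I$, $I\otimes H_b$ and finitely many sequences of deterministic orthogonal projections, $\|\cdot\|_{\lim}$ is at most its value for Gaussian gradients with the same $C$.*

For a pair $X=(X_L,X_R)$, define
$$\Psi(X)_L=\frac1{Nn}\sum_{b=1}^NZ_bX_RZ_b^\top,\qquad\Psi(X)_R=\frac1{Nm}\sum_{b=1}^NZ_b^\top X_LZ_b.$$
The sample KL equations read $X=\Psi(X^{-1})$. An *expression* is a formal term built from $I$ by real linear combinations, products and applications of $\Psi$. An expression $e$ has two values, $e_L$ and $e_R$, and both are polynomials covered by Proposition 3.

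### 5.2 Replacing $N$ gradients by a chain

Let $\lambda>1$ solve $\lambda+1/\lambda=N$, and put $\rho=1/\lambda$. For $k\in\mathbb Z$, define
$$\delta_k=\begin{cases}\lambda^k,&k\text{ even},\\ \lambda^k/x,&k\text{ odd},\end{cases}\qquad\sigma_k=\frac{\delta_k-\delta_{k-1}}{1-\rho^2}.$$
The condition $\gamma<1$ is equivalent to $\rho<x<\lambda$, and hence to positivity of all $\sigma_k$.

For a real parameter $\nu\to\infty$, set $s_k=\lfloor\nu\sigma_k\rfloor$ and $d_k=s_k+s_{k-1}\sim\nu\delta_k$. Let $\Gamma_k\in\mathbb R^{d_{k+1}\times d_k}$ be independent standard Gaussian matrices. On sequences of matrices $X_k\in\mathbb R^{d_k\times d_k}$, define
$$\Psi(X)_k=\frac{\Gamma_k^\top X_{k+1}\Gamma_k+\Gamma_{k-1}X_{k-1}\Gamma_{k-1}^\top}{(1+\rho^2)\,d_{k+1}}.\tag{4}$$
An expression now also has a value $e_k$ at each vertex $k$ of this chain. Statements about the chain refer to fixed $k$ and large $\nu$.

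**Proposition 4 (Transfer).** *For every expression $e$, $\operatorname{tr}e_0\to\tau_L(e_L)$ and $\operatorname{tr}e_1\to\tau_R(e_R)$. Consequently, under (A1) and (A2),*
$$\|e_L\|_{\lim}\le\|e_0\|_{\lim},\qquad\|e_R\|_{\lim}\le\|e_1\|_{\lim}.$$

This is an instance of the graph construction of Guionnet et al. (2010). Its use here is that each chain edge carries a single matrix, so all edges can be made triangular at once.

**Proposition 5 (Solution on the Chain).** *The chain equation $M=\Psi(M^{-1})$ has a positive-definite solution with the following properties.*

*(a) The numbers $\|M_k^{\pm1}\|_{\lim}$ are finite and depend on $k$ only through its parity.*

*(b) For each $\varepsilon>0$, there are symmetric expressions $P,Q$ with $\|P_k-M_k^{-1/2}\|_{\lim}\le\varepsilon$ for all even $k$ and $\|Q_k-M_k^{-1/2}\|_{\lim}\le\varepsilon$ for all odd $k$.*

*(c) The inverse traces satisfy*
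$$\operatorname{tr}M_0^{-1}\to\frac{\sqrt{1+\rho^2}}{1-\rho x},\qquad\operatorname{tr}M_1^{-1}\to\frac{\sqrt{1+\rho^2}}{1-\rho/x}.$$

Since $1+\rho^2=N\rho$, the product of the two limits is $N/(N-x-1/x)=1/(1-\gamma)$.

### 5.3 Returning to the exact fit

Propositions 4 and 5 give approximate solutions of the sample KL equations. The last step shows that every minimizer is close to them.

**Proposition 6 (Stability).** *Assume (A1), (A2) and $\gamma<1$. Fix $1\le p<\infty$ and a compact set $\mathcal K\subset(0,\infty)$. Let $P,Q$ be symmetric expressions such that, w.h.p., $P_L$ and $Q_R$ have spectra in $\mathcal K$ and*
$$\|P_L\Psi(Q^2)_LP_L-I\|\le\varepsilon,\qquad\|Q_R\Psi(P^2)_RQ_R-I\|\le\varepsilon.$$
*Suppose this also holds for Gaussian gradients with the same $C$. If $\varepsilon$ is small enough, then w.h.p. a sample KL minimizer exists, and the factors of every minimizer can be reciprocally rescaled so that*
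$$\|\widetilde L^{-1}-P_L^2\|_p+\|\widetilde R^{-1}-Q_R^2\|_p=O(\varepsilon).$$
*The threshold on $\varepsilon$ and the implied constant depend only on $N,x,c_0,\mathcal K,p$.*

Propositions 3–6 are proved in Appendices B.1–B.4.

> **Takeaway.** The KL stationarity equations are the two identities that make whitened gradients with a regular core behave like white noise. The chain then determines the size of the bias.

## 6 Conclusion

For wide layers with regular cores and centered Gaussian or large-batch gradients, the inversion bias of the KL fit is the scalar $1/(1-\gamma)$ in almost every eigendirection, whenever $\gamma<1$. Every other trace-power exponent violates this law on a simple example. This gives a reason for KL's reliable gains that does not rest on a Kronecker model. Moving averages, large mean gradients and finite-width rates remain open.

## Appendix A Related Work

**Kronecker estimation.** The KL fit is the matrix-normal maximum likelihood estimator (Dutilleul, 1999). Derksen & Makam (2021) determine when it exists. Franks et al. (2026) prove nearly optimal error bounds under the Kronecker Gaussian model, and McCormack & Hoff (2025) compare its efficiency with that of the VN estimator. Hoff et al. (2023) introduce the core to describe misspecification. Theorem 1 gives an exact constant at fixed $N$ under misspecification.

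**Inversion bias and random matrices.** Scalar inversion bias is classical for Wishart matrices, and Dereziński et al. (2021) obtain it approximately for other sketches. Deitmar (2026) and Fan et al. (2026) treat non-separable sample covariances. Those matrices are explicit functions of the data, whereas the KL factors solve coupled equations. Zhang et al. (2016) analyze Tyler's implicit estimator by approximating it with a sample covariance.

**Borrowed techniques.** Proposition 3 rests on Bandeira et al. (2023), Brailovskaya & van Handel (2024) and Haagerup & Thorbjørnsen (2005). The loop count in Proposition 4 is due to Guionnet et al. (2010). Limits of triangular Gaussian matrices were studied by Dykema & Haagerup (2004). Controlling a scaling through approximate balance and expansion follows Kwok et al. (2021), and obtaining expansion from nets of subspaces follows Franks & Moitra (2020) and Franks et al. (2026). Our version covers the whole range $\gamma<1$ and extends to non-Gaussian gradients.

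## Appendix B Proofs

The letter $c$ denotes a positive constant that may change between occurrences.

### B.1 Proof of Proposition 3

For a self-adjoint random $d\times d$ matrix $X$, let $\sigma^2=\|\mathbb E(X-\mathbb EX)^2\|$. Let $v^2$ be the norm of the covariance matrix of its entries. Let $\sigma_*^2\le v^2$ be the largest variance of $\langle y,Xy'\rangle$ over unit vectors $y,y'$. We use three published results.

**(F1)** (Bandeira et al., 2023, Theorem 2.1 and (1.12).) Let $X=A_0+\sum_ig_iA_i$ with i.i.d. standard Gaussians $g_i$. Obtain $X_{\rm free}$ by replacing the $g_i$ with free semicircular variables. With probability at least $1-e^{-t}$, the spectrum of $X$ lies within
$$O\big(\sqrt{v\sigma}\log^{3/4}d+\sigma_*\sqrt t\big)$$
of that of $X_{\rm free}$. Also, for unitaries $O_1,O_2,O_3$,
$$\Big\|\sum_{i,j\ge1}A_iO_1A_jO_2A_iO_3A_j\Big\|\le v^2\sigma^2.$$
By convexity, this bound extends to contractions.

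**(F2)** (Brailovskaya & van Handel, 2024, Theorem 2.6.) Let $X$ be a deterministic matrix plus a sum of independent centered self-adjoint matrices of norm at most $r$. With probability at least $1-de^{-t}$, its spectrum is within Hausdorff distance
$$O\big(\sigma_*t^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt\big)$$
of the spectrum of a Gaussian matrix with the same mean and covariance.

**(F3)** (Haagerup & Thorbjørnsen, 2005, Theorem 2.2.) Let $(y_i)$ and $(z_i)$ be self-adjoint tuples in unital C\*-algebras. Suppose that
$$\operatorname{sp}\Big(a_0\otimes1+\sum_ia_i\otimes y_i\Big)\subseteq\operatorname{sp}\Big(a_0\otimes1+\sum_ia_i\otimes z_i\Big)$$
for all self-adjoint matrices $a_i$. Then $\|f(y)\|\le\|f(z)\|$ for every polynomial $f$.

We apply (F3) in the algebra of bounded matrix sequences modulo null sequences. There the norm is the limit superior of the norms, and the spectrum of a self-adjoint sequence consists of the limit points of its eigenvalues. It suffices to check countably many choices of the $a_i$.

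**Gaussian gradients.** By (3) and (A1),
$$\mathbb E[H_b(I-\Pi)H_b]=\Pi,\qquad\mathbb E[H_b\Pi H_b]=x(I-\Pi),\tag{5}$$
and $v(H_b)^2\le2\|K\|/n=o(\log^{-3}n)$. By (F1), every fixed moment of $\|H_b\|$ is bounded.

Expand $\mathbb Ef$ by Wick's formula. A noncrossing pairing is evaluated from the inside out using (5). The sum of these terms has the form $\tau_L(f)\Pi+\tau_R(f)(I-\Pi)$, which defines $\tau_L$ and $\tau_R$.

In a crossing pairing, select two pairs that cross, and represent every other pair by an independent Gaussian copy. Condition on these copies and apply the second part of (F1). The term then has norm $O(v^2)=o(1)$.

The gradient of $u^\top fu$ with respect to $H_b$ is a sum of boundedly many rank-one matrices whose norms have bounded moments. The Gaussian Poincaré inequality therefore gives variance $O(v^2)$. This proves (a).

The moments of the free model of $(\Pi,H_0,\dots,H_N)$ are the noncrossing sums. Its trace is faithful, so the C\*-algebra it generates does not depend on $n$ or $C$. Now (F1) with $t=2\log n$, the Borel–Cantelli lemma and (F3) give (b).

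**Sums of independent matrices.** Consider a linear pencil in the matrices listed in (c). It is a sum as in (F2), with $d=O(n^2)$, $\sigma=O(1)$ and $r=o(\log^{-2}n)$.

Each centered matrix element of the pencil has the form $\sum_b\operatorname{Tr}(H_bF_b)$, where the $F_b$ have bounded nuclear norm. Hence $\sigma_*=O(v(H_b))$. By (F2) with $t=5\log n$, the Hausdorff distance to the spectrum of the Gaussian pencil tends to zero almost surely. By (F3), along any fixed subsequence and almost surely,
$$\limsup\|f\|\le\limsup\|f^{\rm Gauss}\|.$$

Let $t>\|f^{\rm Gauss}\|_{\lim}$. Every subsequence has a further subsequence on which the probabilities $\Pr(\|f^{\rm Gauss}\|>t)$ are summable. On it, $\limsup\|f\|\le t$ almost surely. This proves (c).

Part (b) follows from (c) and the Gaussian case. For (a), apply (c) to $uu^\top(f-\tau_L(f))uu^\top\otimes I$. ∎

Because (a) holds for every deterministic sequence, its convergence is uniform over $u$. Together with (b), this gives, for any deterministic orthonormal basis of $\mathbb R^m$ and any $p<\infty$,
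$$\frac1m\sum_i|u_i^\top fu_i-\tau_L(f)|^p\to0.\tag{6}$$
The same holds on $\mathbb R^n$.

### B.2 Proof of Proposition 4

Since $\tau_L$ and $\tau_R$ do not depend on $C$, we may compute them with $C=I$.

Both models are then bipartite multigraphs with an independent standard Gaussian matrix on each edge. Each vertex $v$ has a weight $\beta_v$, and
$$\sum_{\text{edges }vw}\beta_w=N\beta_v.$$
The gradient model has two vertices of weight one, joined by $N$ edges, with $\nu=m$. The chain has $\beta_k=\lambda^k$.

Let $d_v$ be the dimension at $v$ and $z_v$ the denominator of $\Psi(\cdot)_v$. In both models,
$$(d_v,z_v)\sim\nu\beta_v\,(1,\ N/x)\quad\text{or}\quad(d_v,z_v)\sim\nu\beta_v\,(1/x,\ N),$$
according to the side of $v$.

Consider a monomial expression, and write its Gaussian letters on a line. Join the two letters of each $\Psi$ by an arc above the line. By the moment method, the normalized trace has vanishing variance, and its limit is the sum over noncrossing Wick pairings. Draw such a pairing below the line.

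The arcs form disjoint loops. We sum over assignments of an edge to each loop, with the endpoints of that edge labelling the two adjacent regions. The outer region carries the vertex at which we evaluate. Each lower arc contributes $d_v$, and each upper arc contributes $1/z_v$, where $v$ labels the region immediately above the arc.

The powers of $\nu$ cancel. Apart from the weights $\beta_v$, the remaining factors depend only on the sides of the regions, so they agree in the two models.

Now fix a loop. The number of its minima with the inside above, minus the number of its maxima with the inside above, is the Euler characteristic of a disc, namely one. The loop has equally many minima and maxima. So its weights multiply to $\beta_{\rm inside}/\beta_{\rm outside}$. Summing over edges, from the innermost loops outward, gives a factor $N$ per loop in either model.

This proves the trace limits. The norm bounds follow by applying them to powers of $e^\top e$ and using Proposition 3(b). ∎

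### B.3 Proof of Proposition 5

Replacing $\nu$ by $\lambda^2\nu$ shifts the chain by two vertices. All constructions below commute with this shift, so their limiting norms depend only on the parity of the vertex. We call this property *self-similarity*.

**Triangular form.** Index the coordinates at vertex $k$ by the set $I_k$ of half-integers in
$$(-s_k,\ s_{k-1})\ \text{ for even }k,\qquad(-s_{k-1},\ s_k)\ \text{ for odd }k.$$
Thus $I_k$ is an initial segment of $I_{k+1}$ for even $k$ and a final segment for odd $k$. Let $E_k$ be the coordinate inclusion, and let $X|_J$ denote the principal submatrix on $J$.

Start at the first nonempty vertex and rotate the successive spaces by alternating QR and QL decompositions. This conjugates the values of expressions by orthogonal matrices. By the Bartlett decomposition, we may therefore assume
$$\Gamma_k=\sqrt{s_{k+1}}\,E_kU_k.$$
The $U_k$ are independent. They are upper triangular for even $k$ and lower triangular for odd $k$. Their nonzero entries are independent, with law $\mathcal N(0,1/s_{k+1})$ off the diagonal, and
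$$s_{k+1}U_k(i,i)^2\sim\chi^2\big(s_{k+1}-(-1)^ki+\tfrac12\big).$$

Since $\delta_{k+1}>\delta_k$, the extreme singular value bounds for Gaussian matrices give $\|U_k^{\pm1}\|_{\lim}<\infty$. Also, $\mathbb E\|U_l|_{I_k}-I\|=O(\sqrt{d_k/s_{l+1}})$ for $l\ge k$. Gaussian concentration and a union bound then give, w.h.p.,
$$\|U_l|_{I_k}-I\|=O(\rho^{(l-k)/3})\quad\text{for all }l\ge k.\tag{7}$$

**An explicit solution.** Let $j(i)=\min\{j:i\in I_j\}$ and $\bar\imath=\operatorname{sign}(i)\,s_{j(i)}$. For $i\in I_k$, set
$$w_k(i)=s_{k+1}-(-1)^k\bar\imath\ \ge\ s_{k+1}-s_{k-1}.$$
Set $w_k(i)=0$ for $i\notin I_k$. Checking the cases $j(i)=k$ and $j(i)<k$ gives
$$w_k(i)+w_{k-1}(i)=d_{k+1}\qquad(i\in I_k).\tag{8}$$

Let $W_k$ be the diagonal matrix with entries $w_k(i)$, $i\in I_k$. Define
$$T_k=\cdots(U_{k+2}|_{I_k})\,(U_{k+1}|_{I_k})^{-\top}U_k,\qquad D_k=\prod_{l\ge k}\Big(\frac{W_l|_{I_k}}{s_{l+1}}\Big)^{(-1)^{l-k+1}},$$
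and put $A_k=D_k^{1/2}T_k$. We have (7) and $W_l|_{I_k}/s_{l+1}=I+O(\rho^{l-k})$. So both products converge, also in $\|\cdot\|_{\lim}$, and $\|A_k^{\pm1}\|_{\lim}<\infty$.

The matrix $T_{k+1}^{-\top}$ is triangular of the same type as $U_k$, so it preserves the range of $E_k$. Restriction to an interval is multiplicative on triangular matrices of one type. Hence
$$T_{k+1}^{-\top}E_kU_k=E_kT_k.$$
Since $D_k\,D_{k+1}|_{I_k}=s_{k+1}W_k^{-1}$, it follows that
$$A_{k+1}^{-\top}\Gamma_kA_k^{-1}=E_kW_k^{1/2}.\tag{9}$$

Put $\theta=(1+\rho^2)^{-1/2}$ and
$$M_k=\theta A_k^\top A_k=\theta\,T_k^\top D_kT_k.$$
Equations (4), (8) and (9) give $\Psi(M^{-1})=M$. This proves (a).

**The fixed-point iteration.** Let $M^{(0)}=I$ and $M^{(t+1)}=\Psi((M^{(t)})^{-1})$. The matrices $\Psi(I)_k$ and their inverses are bounded w.h.p., so the same holds for each fixed iterate. Approximating the inverse by polynomials shows that each iterate is a $\|\cdot\|_{\lim}$-limit of symmetric expressions. We will show that the even iterates converge to a multiple of $M$ at even vertices.

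Set $X_k^{(t)}=\theta^{-1}A_k^{-\top}M_k^{(t)}A_k^{-1}$. By (9), $X^{(t+1)}=\mathcal T((X^{(t)})^{-1})$, where
$$\mathcal T(X)_k=\frac{W_k^{1/2}(X_{k+1}|_{I_k})W_k^{1/2}+E_{k-1}W_{k-1}^{1/2}X_{k-1}W_{k-1}^{1/2}E_{k-1}^\top}{d_{k+1}}.$$
This map is positive, and it is unital by (8). Choi's (1974) inequality for such maps states that $\mathcal T(X)^{-1}\preceq\mathcal T(X^{-1})$ for $X\succ0$. Therefore, for even $u$,
$$(X^{(t+u)})^{\pm1}\preceq\mathcal T^u\big((X^{(t)})^{\pm1}\big).\tag{10}$$

**Distant compressions are scalar.** Fix $t$, and let $X$ be $X^{(t)}$ or its inverse. We claim that there is a number $\zeta$ with
$$\|X_k|_{I_0}-\zeta I\|_{\lim}\to0\quad\text{as }k\to\infty\text{ through even integers}.\tag{11}$$

By self-similarity, we may instead study $X_0|_J$ for $J=I_{-k}$. We have $D_0|_J=I+O(\rho^k)$. After removing the outer diagonal factors, $X_0$ is a $\|\cdot\|_{\lim}$-limit of polynomials in finitely many $U_l$, $U_l^\top$ and coordinate projections onto $I_l$. Here all matrices are padded with zeros. So it suffices to treat one such polynomial $f$.

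For large $k$, split each of these matrices into blocks along $J$ and $J^c$. Each $J\times J$ block is $I+O(\rho^{k/3})$ by (7). The off-diagonal blocks of the $U_l$, transposed if necessary, are Gaussian matrices $\Xi$ with columns indexed by $J$. The rows of each $\Xi$ are supported on the positive or the negative part of $I_l\setminus J$. These matrices are independent of one another and of all $J^c\times J^c$ blocks.

The matrix $f|_J$ is a fixed polynomial in the $J\times J$ blocks and in products $\Xi^\top F\Xi'$, where $F$ is a product of $J^c\times J^c$ blocks. Condition on $F$, which is bounded w.h.p. The Hanson–Wright inequality and a net of the unit sphere in $\mathbb R^J$ show that, w.h.p., $\Xi^\top F\Xi'$ is within $O(\sqrt{|J|/\nu})=O(\rho^{k/2})$ of its conditional mean.

This mean is zero if $\Xi\ne\Xi'$. Otherwise it is $s_{l+1}^{-1}\operatorname{Tr}(\Pi_\Xi F)\,I$, where $\Pi_\Xi$ projects onto the row support of $\Xi$.

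In this trace, replace the blocks by the full matrices, and replace $\Pi_\Xi$ by the projection onto the whole positive or negative part of $I_l$. This is a bounded change of rank $O(|J|)$, so it changes the scalar by $O(\rho^k)$. The new scalar does not involve $J$, and it converges to a constant as $\nu\to\infty$ by the moment method. Indeed, the diagonal entries approach continuous profiles uniformly, and the leading Wick terms are Riemann sums. This proves (11).

**The averaging map escapes to infinity.** We can expand
$$\mathcal T^u(X)_0=\sum_\varpi\Delta_\varpi X_{k(\varpi)}\Delta_\varpi$$
over nearest-neighbor walks $\varpi$ of length $u$ from $0$ to $k(\varpi)$. Each $\Delta_\varpi$ is diagonal and supported on $I_0\cap I_{k(\varpi)}$.

By (8), $\Delta_\varpi(i,i)^2$ is the probability of $\varpi$ for the reversible walk on $\{k\ge j(i)\}$ with conductance $w_k(i)$ on the edge $\{k,k+1\}$. Its stationary weight at $k$ is $d_{k+1}$. Write $p_u$ for its transition probabilities.

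The expected number of visits to $0$ is $d_1\sum_{l\ge0}1/w_l(i)=O(1)$, uniformly in $i$. Return probabilities at even times are nonincreasing, so $p_{2u}(0,0)=O(1/u)$. Reversibility gives $p_u(0,k)^2\,d_1/d_{k+1}\le p_{2u}(0,0)$. Hence
$$\sum_{k\le k_0}p_u(0,k)=O(\lambda^{k_0/2}/\sqrt u).$$

Apply this bound to the walks ending at $k\le k_0$, and apply (11) to the others. Letting first $u$ and then $k_0$ tend to infinity through even integers gives
$$\|\mathcal T^u(X)_0-\zeta I\|_{\lim}\to0.\tag{12}$$

**Convergence.** For even $t$, let $\alpha_t^\pm=\|(X_0^{(t)})^{\pm1}\|_{\lim}$, and let $\zeta_t^\pm$ be the corresponding scalars in (11). By (10) and self-similarity, $\alpha_t^\pm$ decreases to a limit $\alpha^\pm$. Clearly $\alpha^+\alpha^-\ge1$. By (10) and (12), $\zeta_t^\pm\ge\alpha^\pm$.

On the interval $[1/\alpha_t^-,\alpha_t^+]$, convexity gives
$$\frac z{\alpha_t^+}+\frac1{z\,\alpha_t^-}\le1+\frac1{\alpha_t^+\alpha_t^-}.$$
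Apply this to $X_k^{(t)}$, compress to $I_0$, and use (11). We obtain
$$\frac{\alpha^+}{\alpha_t^+}+\frac{\alpha^-}{\alpha_t^-}\le\frac{\zeta_t^+}{\alpha_t^+}+\frac{\zeta_t^-}{\alpha_t^-}\le1+\frac1{\alpha_t^+\alpha_t^-}.$$
Letting $t\to\infty$ gives $\alpha^+\alpha^-\le1$. So equality holds, and $\|X_0^{(t)}-\alpha^+I\|_{\lim}\to0$.

Thus $M$ is a limit of symmetric expressions at even vertices. The equation $M=\Psi(M^{-1})$ gives the same at odd vertices. Polynomial approximation of $z^{-1/2}$ proves (b).

**The inverse trace.** For $t\in[-\sigma_0,\sigma_{-1}]$, define
$$\phi(t)=\prod_{l\ge0}\Big(1-\frac{(-1)^lt}{\sigma_{l+1}}\Big)^{(-1)^l},\qquad h(t)=\frac{\sigma_0+t}{\phi(t)}.$$
Let $J=\{i\in I_0:i<\nu t\}$, and let $e_i$ be the coordinate vectors. Since $T_0$ is upper triangular,
$$\sum_{i\in J}\|T_0^{-1}e_i\|^2=\big\|(U_0|_J)^{-1}(U_1|_J)^\top(U_2|_J)^{-1}\cdots\big\|_F^2.$$

Consider the $l$-th factor times its own transpose. For even $l$, it is a scaled inverse Wishart matrix whose normalized trace tends to $(1-t/\sigma_{l+1})^{-1}$. For odd $l$, it is a scaled Wishart matrix whose normalized trace tends to $1+t/\sigma_{l+1}$. These matrices are independent, orthogonally invariant and bounded w.h.p.

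Truncate the product using (7), and remove its factors one at a time from the right. This gives
$$\frac1\nu\sum_{i<\nu t}\|T_0^{-1}e_i\|^2\to h(t).$$

For $j\le0$, put $t_j=(-1)^{j+1}\sigma_j$. The indices with $j(i)=j$ fill the interval between $\nu\rho^2t_j$ and $\nu t_j$, and on them $D_0(i,i)^{-1}\to\phi(t_j)$. Since $d_0\sim\nu$ and all summands are bounded w.h.p.,
$$\theta\operatorname{tr}M_0^{-1}=\frac1{d_0}\sum_i\frac{\|T_0^{-1}e_i\|^2}{D_0(i,i)}\longrightarrow\sum_{j\le0}\phi(t_j)\,\big|h(t_j)-h(\rho^2t_j)\big|.$$

The relation $\sigma_{l+2}=\lambda^2\sigma_l$ gives
$$\phi(\rho^2t)=\phi(t)\,\frac{1+t/\sigma_2}{1-t/\sigma_1},\qquad\sigma_0+\rho^2t=\sigma_0(1+t/\sigma_2).$$
Therefore $\phi(t)\,(h(t)-h(\rho^2t))=t\,(1+\sigma_0/\sigma_1)$. As $\sum_{j\le0}\sigma_j=1/(1-\rho^2)$, the limit equals
$$\frac{\sigma_0+\sigma_1}{(1-\rho^2)\sigma_1}=\frac{\delta_1}{\delta_1-\delta_0}=\frac1{1-\rho x}.$$

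Shifting the chain by one vertex and reflecting the indices replaces $(x,\nu)$ by $(1/x,\nu\delta_1)$. This gives the limit for $M_1$ and proves (c). ∎

### B.4 Proof of Proposition 6

No constant in this proof depends on $\varepsilon$ or on the expressions. Put $Y_b=P_LZ_bQ_R/\sqrt{Nmn}$. Any orthonormal bases $(y_i)$ of $\mathbb R^m$ and $(y'_j)$ of $\mathbb R^n$ define a bipartite graph with weights
$$\pi_{ij}=\sum_{b=1}^N(y_i^\top Y_by'_j)^2.$$
By assumption, its left degrees lie in $(1\pm\varepsilon)/m$ and its right degrees in $(1\pm\varepsilon)/n$. We first show that w.h.p., for all bases and all vertex sets $\mathcal S$,
$$\operatorname{cut}(\mathcal S)\ge\frac cn\min(|\mathcal S|,|\mathcal S^c|).\tag{13}$$

**Expansion for Gaussian gradients.** Suppose $\mathcal S$ contains $\alpha m$ left vertices and $\beta n$ right vertices. After taking complements, we may assume $0<\alpha+\beta\le1$. Fix a small $\eta>0$, to be chosen below.

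Comparing the total left and right degrees in $\mathcal S$ gives
$$\operatorname{cut}(\mathcal S)\ge|\alpha-\beta|-\varepsilon(\alpha+\beta).$$
This proves (13) when $|\alpha-\beta|\ge\eta(\alpha+\beta)$ and $\varepsilon\le\eta/2$.

In the remaining case, keep only the edges from right vertices inside $\mathcal S$ to left vertices outside it. Since $P_L,Q_R\succeq cI$,
$$\operatorname{cut}(\mathcal S)\ge\frac c{mn}\sum_b\|\Pi_{\mathcal V}Z_b\Pi_{\mathcal U}\|_F^2$$
for some subspaces with $\dim\mathcal U=\beta n$ and $\dim\mathcal V=(1-\alpha)m$. It suffices to bound the sum below by $ck$, uniformly over such subspaces, where
$$k=N\beta(1-\alpha)mn\ge cn.$$

The two Grassmannians have total dimension
$$\alpha(1-\alpha)m^2+\beta(1-\beta)n^2\le(1+O(\eta))\,\gamma k.$$
Choose $\eta$ so that this is at most $\gamma'k$ for some $\gamma'<1$. A Grassmannian of dimension $D$ has a $\xi$-net of size $O(1/\xi)^D$ in the operator norm of projections (Szarek, 1982).

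For a fixed pair of subspaces, $(\Pi_{\mathcal V}Z_b\Pi_{\mathcal U})_b$ is a Gaussian vector in dimension $k$ with covariance at least $c_0I$. So its norm is at most $t\sqrt k$ with probability at most $O(t)^k$.

We have $\|Z_b\|=O(\sqrt n)$ w.h.p. Passing to a net point therefore changes this norm by $O(\xi\sqrt{n\dim\mathcal U})=O(\xi\sqrt k)$.

Take $t$ to be a large constant times $\xi$. The failure probability over the net is at most $O(1/\xi)^{\gamma'k}\,O(\xi)^k$, which is below $e^{-k}$ for a small constant $\xi$. A union bound over the two dimensions proves (13).

**Expansion under (A2).** For Gaussian gradients, apply Cheeger's inequality in the eigenbases of symmetric matrices $X$ and $X'$. This turns (13) into
$$\sum_b\|XY_b-Y_bX'\|_F^2\ge\frac cn\min_t\big(\|X-tI\|_F^2+\|X'-tI\|_F^2\big).\tag{14}$$

Let $\mathbf Y_b$ have upper right block $\sqrt n\,Y_b$ and zeros elsewhere. Define
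$$\mathcal D_b=\mathbf Y_b\otimes I-I\otimes\mathbf Y_b^\top,\qquad\mathcal L=\sum_b\mathcal D_b^\top\mathcal D_b.$$
Let $\mathcal P$ project onto the traceless block-diagonal symmetric matrices. Then (14) says $\mathcal P\mathcal L\mathcal P\succeq c\mathcal P$.

For a large constant $t$, this is equivalent to $\|\mathcal P(t-\mathcal L)\mathcal P\|\le t-c$. Proposition 3(c) transfers that bound to all gradients satisfying (A2), with a smaller $c$. Applying (14) to projections then gives (13) in general.

**Existence.** Parameterize the relative factors by $\widetilde L^{-1}=P_LXP_L$ and $\widetilde R^{-1}=Q_RX'Q_R$, where
$$X=\sum_ie^{f_i}y_iy_i^\top,\qquad X'=\sum_je^{-f_j}y'_jy_j'^\top.$$
Here $f$ is a function on the $m+n$ vertices. Reciprocal rescaling adds a constant to $f$, so we may take its median to be zero. Up to an additive constant, the KL objective divided by $mn$ is
$$\sum_{i,j}\pi_{ij}e^{f_i-f_j}-\frac1m\sum_if_i+\frac1n\sum_jf_j.$$

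Use $e^z\ge z+|z|$ and the degree bounds, and integrate (13) over the level sets of $f$. The objective is then at least
$$\sum_{i,j}\pi_{ij}|f_i-f_j|-\frac{O(\varepsilon)}n\sum|f|\ \ge\ \frac{c-O(\varepsilon)}n\sum|f|.$$
For small $\varepsilon$, it is coercive modulo rescaling, so a minimizer exists.

**Tails of a minimizer.** Stationarity in $f$ says that the weights $\pi_{ij}e^{f_i-f_j}$ have left degrees exactly $1/m$ and right degrees exactly $1/n$.

For $s\ge0$, let $\psi$ be the indicator of $\{f>s\}$, and let $V(s)=\#\{f>s\}/n$. Subtracting the degrees of $\pi$ gives
$$\sum_{i,j}\pi_{ij}(e^{f_i-f_j}-1)(\psi_i-\psi_j)=O(\varepsilon V(s)).$$
Every summand is nonnegative. Hence, for $\delta\le1$, the cut edges with $|f_i-f_j|\ge\delta$ have total weight $O(\varepsilon V(s)/\delta)$.

Take $\delta$ to be a large constant times $\varepsilon$. By (13), the other cut edges have total weight at least $cV(s)$. Each of them has an endpoint with $f\in(s,s+\delta]$, and all degrees are $O(1/n)$. Thus
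$$V(s+\delta)\le(1-c)V(s).$$
The same argument applies to $\{f<-s\}$. It follows that $\#\{|f|>s\}=O(ne^{-cs/\varepsilon})$.

For $\varepsilon$ small in terms of $p$, this gives $\|X-I\|_p+\|X'-I\|_p=O(\varepsilon)$. Since $P_L$ and $Q_R$ are bounded, the proposition follows. ∎

### B.5 Proof of Theorem 1

Take $P,Q$ from Proposition 5(b). On the chain, $P\Psi(Q^2)P-I$ has limiting norm $O(\varepsilon)$ at even vertices, and $Q\Psi(P^2)Q-I$ has limiting norm $O(\varepsilon)$ at odd vertices. For small $\varepsilon$, the spectra of $P_0$ and $Q_1$ lie w.h.p. in a compact subset of $(0,\infty)$ that does not depend on $\varepsilon$.

Proposition 4 transfers these bounds to all gradients satisfying (A1) and (A2). For the lower spectral bounds, apply it to $tI-P$ and $tI-Q$ with $t$ large. Proposition 6 now gives existence and, for each fixed $p$ and small $\varepsilon$,
$$\|\widetilde L^{-1}-P_L^2\|_p+\|\widetilde R^{-1}-Q_R^2\|_p=O(\varepsilon)\quad\text{w.h.p.}\tag{15}$$
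Propositions 4 and 5(c) give
$$\tau_L(P_L^2)\,\tau_R(Q_R^2)=\frac1{1-\gamma}+O(\varepsilon).\tag{16}$$

**(i)** Taking the diagonal in an orthonormal basis does not increase $\|\cdot\|_p$. By (6) and (15), the numbers $u_i^\top\widetilde L^{-1}u_i$ are therefore within $O(\varepsilon)$ of $\tau_L(P_L^2)$ in $p$-th mean. The same holds for the right factor. Combine this with (2) and (16), and let $\varepsilon\to0$.

**(ii)** For symmetric $X,X'$, define
$$\Lambda(X,X')=\frac1{mn}\mathbb E_{Z_0}\operatorname{Tr}(XZ_0X'Z_0^\top).$$
The held-out energy is $\Lambda(\widetilde L^{-1},\widetilde R^{-1})$. Cauchy–Schwarz and (3) give $|\Lambda(X,X')|\le\|X\|_2\|X'\|_2$. By (15), the held-out energy is therefore within $O(\varepsilon)$ of $\Lambda(P_L^2,Q_R^2)$.

In a noncrossing pairing, the two letters $Z_0$ must pair with each other, which separates $Q_R^2$ from $P_L^2$. So (6) gives
$$\frac1{mn}\operatorname{Tr}(P_L^2Z_0Q_R^2Z_0^\top)\to\tau_L(P_L^2)\,\tau_R(Q_R^2).$$
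On the event that $P_L$ and $Q_R$ are bounded, the left side is $O(\|Z_0\|_F^2/mn)$. The variable $\|Z_0\|_F^2/mn$ is nonnegative, has mean one and tends to one, so it is uniformly integrable. We may thus take the expectation over $Z_0$. Equation (16) completes the argument.

**(iii)** By Propositions 4 and 5(b), the spectral distributions of $M_0$ and $M_1$ converge to laws $\mu_0$ and $\mu_1$. These have compact support in $(0,\infty)$ and depend only on $N$ and $x$.

By (6), (15) and the Hoffman–Wielandt inequality, the spectral distributions of $\widetilde L^{-1}$ and $\widetilde R^{-1}$ are w.h.p. within Wasserstein distance $O(\varepsilon)$ of the inverses of these laws. Hence the spectral distribution of $\widetilde L\otimes\widetilde R$ converges to the law of a product of independent draws from $\mu_0$ and $\mu_1$. ∎

### B.6 Proof of Theorem 2

Constants here may depend on $N,x,\alpha,q$, but not on $\kappa$. Define
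$$\mathcal A(W)=\frac1{Nn}\sum_bG_bWG_b^\top,\qquad\mathcal A'(W)=\frac1{Nm}\sum_bG_b^\top WG_b.$$
The following three facts hold w.h.p.

1. We have $\|G_b\|=O(\sqrt n)$ and $\mathcal A'(I)\succeq cI$. The lower bound uses only the rows outside $\mathcal I$, together with $N(1-\alpha)x>1$.

2. We have $\|\mathcal A(I)^{-1}|_{\mathcal I^c}\|=O(1)$. This block is the inverse of a Schur complement, which is a normalized Wishart matrix of dimension $m-|\mathcal I|$ with $Nn-|\mathcal I|$ degrees of freedom. The bound follows from $N>x$.

3. Let $\mathcal N\subset\mathbb R^{\mathcal I}$ consist of the vectors orthogonal to all $N|\mathcal J|$ sampled columns indexed by $\mathcal J$. It is a uniformly random subspace of dimension at least $|\mathcal I|/2$. So $\|\Pi_{\mathcal N}e_i\|^2\ge\frac13$ for all $i\in\mathcal I$. Moreover, $\|\Pi_{\mathcal N}G_b\|^2=O(n/\kappa)$.

For $i\in\mathcal I$, put $y=\Pi_{\mathcal N}e_i$. Fact 3 and Cauchy–Schwarz give
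$$e_i^\top\mathcal A(I)^{-1}e_i\ge\frac{(e_i^\top y)^2}{y^\top\mathcal A(I)y}\ge c\kappa.\tag{17}$$

**(a)** We use Hilbert's projective metric $d_H(X,Y)=\log\operatorname{cond}(X^{-1/2}YX^{-1/2})$, as in Bushell (1973). Positive linear maps do not increase it. By the Löwner–Heinz inequality, the power $q-1\in(-1,1)$ multiplies it by at most $|q-1|$. Hence
$$F(W)=\mathcal A'\big(\mathcal A(W^{q-1})^{q-1}\big)$$
is a contraction with factor $(q-1)^2$. By (1), $\widehat R$ is its projective fixed point, so
$$d_H(\widehat R,I)\le\frac{d_H(F(I),I)}{1-(q-1)^2}.$$

Let $\mathbf G=[G_1,\dots,G_N]/\sqrt{Nn}$. Then $F(I)$ is proportional to the sum of the $N$ diagonal blocks of $(\mathbf G^\top\mathbf G)^q$. This sum has norm $O(1)$.

For a unit vector $v$, fact 1 gives an index $b$ with $\|G_bv\|^2\ge cn$. The spectral measure of $\mathbf G^\top\mathbf G$ at $e_b\otimes v$ then has bounded support and mean at least $c$. So its $q$-th moment is also bounded below. Thus $F(I)$, and hence $\widehat R$, has condition number $O(1)$.

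It follows that $\widehat L\propto\mathcal A(\widehat R^{q-1})$ is within a constant factor of a multiple of $\mathcal A(I)$ in the Loewner order.

The population maps $\mathbb E\mathcal A$ and $\mathbb E\mathcal A'$ send $I$ to matrices with condition number $O(1)$. The same contraction argument shows that $L$ and $R$ have condition number $O(1)$. Now (2), (17) and fact 2 prove (a).

**(b)** By (1), the population factors are diagonal and constant on the row and column blocks. The value of $L$ on $\mathcal I^c$ is at least its value on $\mathcal I$, and the value of $R$ on $\mathcal J$ is at least its value on $\mathcal J^c$.

Since $q>1$, the sets $\mathcal I^c$ and $\mathcal J$ therefore carry a constant fraction of $\operatorname{Tr}L^{q-1}$ and $\operatorname{Tr}R^{q-1}$, respectively. Using (1) again shows that both factors have condition number $O(1)$ and that $S\succeq cI$.

Normalize the sample factors by $\operatorname{tr}\widehat R^q=1$. Then $\widehat L=\mathcal A(\widehat R^{q-1})$, and Jensen's inequality gives $\operatorname{tr}\widehat R^{q-1}\le1\le\operatorname{tr}\widehat R^{-1}$. By fact 3, $\operatorname{Tr}(\Pi_{\mathcal N}\widehat L)=O(n/\kappa)$. Therefore
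$$\operatorname{Tr}\widehat L^{-1}\ge\frac{(\dim\mathcal N)^2}{\operatorname{Tr}(\Pi_{\mathcal N}\widehat L)}\ge c\kappa m.$$
The mean amplification is $\operatorname{tr}(S\widehat S^{-1})\ge c\operatorname{tr}\widehat L^{-1}\operatorname{tr}\widehat R^{-1}\ge c\kappa$.

**(c)** For $m>N$, choose a unit vector $v$ and a unit vector $u$ orthogonal to $G_1v,\dots,G_Nv$. Define a Kronecker product $S_t$ by
$$S_t^{q-1}=t\,(uu^\top+I/t)\otimes(vv^\top+I/t).$$
As $t\to\infty$, the term $\operatorname{Tr}(\widehat CS_t^{q-1})$ stays bounded, while $\operatorname{Tr}S_t^q\ge t^{q/(q-1)}\to\infty$. The coefficient of $\operatorname{Tr}S_t^q$ in the objective is $1/q<0$, so the objective tends to $-\infty$. ∎
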